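\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\begin{document}

\title{Equilibrium under Heterogeneous Climate Beliefs:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the Cournot game of Nutz and Stebegg, in which finitely many firms face linear demand, choose output and emissions, and disagree about the climate impact of carbon. We give a short proof of their theorem that the game has exactly one equilibrium, with no additional assumptions. Written in terms of total green output and total carbon, the equilibria are the fixed points of an explicit contraction of the plane.
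\end{abstract}

\section{Introduction}

Firms that disagree about climate change also disagree about what their emissions will cost them. \citet{NS} model this situation as a Cournot game with linear demand. Each of $n$ firms selects a quantity and a technology, cleaner technologies are more expensive, and carbon is taxed at a rate proportional to total emissions. The expected factor of proportionality depends on the firm's belief. Their main theorem states that this game has exactly one Nash equilibrium, whatever the beliefs.\footnote{This is Theorem~2.3 in \citep{NS}. Their Appendix~E considers nonlinear demand, which is not part of that theorem and is not treated here.} The difficulty is that each firm has two interacting controls, so that the usual argument from strategic substitutes does not compare two candidates of which one has more output and the other has more carbon.

The proof of \citet{NS}, the only one we are aware of, sorts firms into four colors according to the binding constraints and computes the best response for each color. Existence is then obtained from Brouwer's theorem in dimension $2n$. Uniqueness is a separate argument in four lemmas, which control how groups of firms offset one another and which changes of color can occur between two equilibria.\footnote{See Proposition~A.1 and Lemmas~A.4--A.7 in \citep{NS}.} Two standard shortcuts are not available. Simultaneous best responses can fail to converge even in the classical linear model \citep{Theocharis}, and the uniqueness criterion of \citet{Rosen} fails when beliefs are far apart (Remark~\ref{rk:rosen}).

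In this paper we derive existence and uniqueness together from Banach's fixed point theorem in the plane. The proof does not distinguish colors, and it uses no result of \citep{NS}. It rests on two observations.

\begin{enumerate}
\item \emph{Green output is a better coordinate than total output.} Describe firm $i$ by its emission-free output $g_i$ and its carbon $k_i$, and let $G$ and $K$ be the totals. The only constraints are then $g_i,k_i\geq0$. A single formula, valid whichever of them binds, expresses $G+g_i$ and $K+k_i$ as $1$-Lipschitz functions of $(G,K)$ in the maximum norm.

\item \emph{Aggregation is a contraction.} The $n$ numbers $G+g_i$ add up to $(n+1)G$, and similarly for carbon. Thus $(G,K)$ solves a fixed point equation with Lipschitz constant $n/(n+1)$, for any beliefs.
\end{enumerate}

Several ingredients come from earlier work. Expressing a player's action through an aggregate that includes the action itself goes back to \citet{Selten} and \citet{SY}; versions with several aggregates are developed by \citet{Dickson} and \citet{CHT}. The second observation amounts to damping the aggregate response, a classical way to stabilize Cournot dynamics \citep{Fisher}. \citet{NS} already use the concavity of profits in quantity and carbon, and they express the optimal choices of each color through the totals.\footnote{They also read an intermediate technology as a mixture of the two extreme ones in their Remark~A.3, and the last entry of our formula for $Y_i$ in~\eqref{eq:XY} appears, for red firms, in the proof of their Proposition~C.1.} Our contribution is to show that in the coordinates $(G,K)$, the damped response is a global contraction.

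Section~\ref{se:equilibrium} recalls the game and states the theorem. Section~\ref{se:statics} records a by-product on comparative statics, and Section~\ref{se:conclusion} concludes. The complete proof of the theorem is in Appendix~\ref{se:proofs}, and the by-product is proved in Appendix~\ref{se:proofStatics}.

\section{Equilibrium}\label{se:equilibrium}

Fix $n\geq1$, constants $A,c,d>0$, exogenous carbon $K_{ex}\geq0$ and beliefs $\beta_1,\dots,\beta_n\in[0,\infty)$.\footnote{In \citep{NS}, $\beta_i=bE_i[\alpha^2]$, where $b$ is a tax parameter (possibly firm-dependent), $\alpha$ is the temperature response to carbon and $E_i$ is firm $i$'s subjective expectation.} Firm $i$ selects a quantity $q_i\geq0$ and a technology $r_i\in[0,1]$, its emission per unit of good. As in \citep{NS}, we set $r_i=0$ if $q_i=0$. With $Q=\sum_j q_j$ and $K=K_{ex}+\sum_j r_jq_j$, the firm expects the profit
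\begin{equation}\label{eq:profit}
  \Pi_i=(A-Q)^+q_i-\beta_iKr_iq_i-[c+(1-r_i)d]q_i .
\end{equation}
The three terms are revenue, carbon tax and production cost. An \emph{equilibrium} is a profile $(r_j,q_j)_{1\leq j\leq n}$ in which no firm can raise its expected profit by changing only its own choice.

We split the output of firm $i$ into a green and an emitting part,
$$
  g_i=(1-r_i)q_i,\qquad k_i=r_iq_i .
$$
This identifies its choices with the points $(g_i,k_i)\in\R_+^2$. The \emph{totals} of a profile are $G=\sum_j g_j$ and $K=K_{ex}+\sum_j k_j$. Abbreviate
$$
  w=A-c-d+K_{ex},\qquad a_i=d/\beta_i\in(0,\infty],
$$
and define, for arbitrary $(G,K)\in\R^2$,
\begin{equation}\label{eq:XY}
\begin{aligned}
  Y_i(G,K)&=\max\Big\{K,\ \min\Big\{a_i,\ \frac{w+d-G}{1+\beta_i}\Big\}\Big\},\\
  X_i(G,K)&=\max\big\{G,\ w-Y_i(G,K)\big\}.
\end{aligned}
\end{equation}
These two functions encode the optimality conditions of firm $i$.

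\begin{proposition}\label{pr:FOC}
  A profile with totals $(G,K)$ is an equilibrium if and only if
  \begin{equation}\label{eq:choices}
    G+g_i=X_i(G,K)\quad\mbox{and}\quad K+k_i=Y_i(G,K),\qquad 1\leq i\leq n.
  \end{equation}
\end{proposition}

Adding up~\eqref{eq:choices} over the firms leads to the map $\Phi:\R^2\to\R^2$,
$$
  \Phi(G,K)=\frac{1}{n+1}\bigg(\sum_{i=1}^n X_i(G,K),\ \ K_{ex}+\sum_{i=1}^n Y_i(G,K)\bigg).
$$

\begin{theorem}\label{th:main}
  For all $n\geq1$, $A,c,d>0$ and $K_{ex},\beta_1,\dots,\beta_n\geq0$, the game~\eqref{eq:profit} has exactly one equilibrium. It is given by~\eqref{eq:choices} at the unique fixed point of $\Phi$, and $\Phi$ is $\frac{n}{n+1}$-Lipschitz in the maximum norm.
\end{theorem}

The first sentence is the theorem of \citet{NS}. It includes complete skeptics ($\beta_i=0$), firms that do not produce, and markets in which the green technology is never profitable. The second sentence also provides an algorithm: from any starting point, each application of $\Phi$ multiplies the distance to the equilibrium totals by at most $n/(n+1)$.

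\begin{remark}\label{rk:colors}
  The colors of \citep{NS} can be read off afterwards. Firm $i$ is white if neither of the inequalities $X_i\geq G$ and $Y_i\geq K$ is strict, green if only the first is, red if only the second is, and orange if both are. Red firms show why the coordinates matter. Their first-order condition can be written as $Q+q_i=[A-c+\beta_i(Q-K)]/(1+\beta_i)$, and for $\beta_i>1$ this function of $(Q,K)$ is not $1$-Lipschitz in the maximum norm.
\end{remark}

\begin{remark}\label{rk:rosen}
  The criterion of \citet{Rosen} asks for weights $\lambda_i>0$ such that the vector of weighted marginal profits is a strictly decreasing operator. Let $n=2$ and $\beta_1,\beta_2>0$, and use the variables $(q_i,k_i)$ in the region $Q<A$. Varying only the quantities shows that the form $2\lambda_1u^2+(\lambda_1+\lambda_2)uv+2\lambda_2v^2$ must be positive definite, which forces $1/14<\lambda_1/\lambda_2<14$. Varying only the emissions gives the same bounds for $\lambda_1\beta_1/(\lambda_2\beta_2)$. Hence no such weights exist when $\beta_1\geq196\beta_2$.
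\end{remark}

\section{Comparative Statics}\label{se:statics}

The map $\Phi$ is also monotone for a suitable order. This allows us to compare two economies directly, even if firms change color between them.

\begin{corollary}\label{co:statics}
  Consider the equilibria for two sets of beliefs with $0\leq\beta_j\leq\beta'_j<\infty$ for all $j$, the other parameters being equal. Then
  \begin{enumerate}
    \item[(i)] $K'\leq K$ and $G'\geq G$,
    \item[(ii)] $r'_i\geq r_i$ for every firm $i$ that has $\beta'_i=\beta_i$ and produces in both equilibria.
  \end{enumerate}
\end{corollary}

Thus, greater concern about the climate lowers total carbon and raises green output, while an active firm with unchanged belief relaxes its own effort, all in the weak sense. The inequalities for $K$ and $r_i$ are given in Theorems~4.1 and~4.2 of \citep{NS} for perturbations that preserve the colors. We do not revisit the strict inequalities or the other comparative statics in that paper.

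\section{Conclusion}\label{se:conclusion}

In the model of \citet{NS}, the equilibrium is determined by two numbers, total green output and total carbon. The binding constraints only decide which entry attains a maximum or minimum in~\eqref{eq:XY}, and a Lipschitz estimate does not need that information. For this reason, one contraction yields existence, uniqueness and a method of computation in all regimes of the model.

\appendix

\section{Proofs for Section~\ref{se:equilibrium}}\label{se:proofs}

We use two textbook facts. A point $v\in\R_+^2$ maximizes a differentiable concave function $f$ over $\R_+^2$ if and only if $\min\{v_l,-\partial_lf(v)\}=0$ for $l=1,2$. A self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point, and all its orbits converge to that point (Banach's theorem).

\begin{proof}[Proof of Proposition~\ref{pr:FOC}]
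  Fix the choices of all firms except $i$. Replacing $(A-Q)^+$ by $A-Q$ in~\eqref{eq:profit} does not change the maximizers: the two profits differ only if $q_i>0$ and $Q>A$, and then both are negative, whereas $q_i=0$ earns zero. As $Q=G+K-K_{ex}$, the firm therefore maximizes
  $$
    (w-G-K)(g_i+k_i)+(d-\beta_iK)k_i
  $$
  over $(g_i,k_i)\in\R_+^2$, where $G$ and $K$ include its own choice. This polynomial is concave, since its quadratic part is $-(g_i+k_i)^2-\beta_ik_i^2$. In terms of $x=G+g_i$ and $y=K+k_i$, its partial derivatives are $w-x-y$ and $w+d-x-(1+\beta_i)y$. Hence $(g_i,k_i)$ is optimal if and only if
  \begin{equation}\label{eq:KKT}
    \min\{x-G,\ x+y-w\}=0,\qquad \min\{y-K,\ x+(1+\beta_i)y-w-d\}=0.
  \end{equation}
  The first equation says that $x=\max\{G,w-y\}$. Given this,
  $$
    x+(1+\beta_i)y-w-d=\max\big\{(1+\beta_i)y-(w+d-G),\ \beta_iy-d\big\}.
  $$
  The right-hand side has the same sign (negative, zero or positive) as $y-m$, where $m=\min\{a_i,(w+d-G)/(1+\beta_i)\}$; this also holds if $\beta_i=0$ and $a_i=\infty$. The second equation in~\eqref{eq:KKT} thus becomes $\min\{y-K,y-m\}=0$, or $y=\max\{K,m\}$. In summary, \eqref{eq:KKT} is equivalent to $y=Y_i(G,K)$ and $x=X_i(G,K)$.
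\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  By~\eqref{eq:choices}, an equilibrium is determined by its totals, and summing over~$i$ shows that these are a fixed point of $\Phi$. Conversely, let $(G,K)\in\R^2$ be a fixed point and define $g_i,k_i$ by~\eqref{eq:choices}. These numbers are nonnegative by~\eqref{eq:XY}, and the fixed point equation states that $\sum_ig_i=G$ and $K_{ex}+\sum_ik_i=K$. By Proposition~\ref{pr:FOC}, they form an equilibrium. Equilibria and fixed points are therefore in bijection.

  Equip $\R^2$ with the maximum norm. Maxima and minima of $1$-Lipschitz functions are $1$-Lipschitz, so~\eqref{eq:XY} shows that $Y_i$, and then $X_i$, is $1$-Lipschitz. (If $a_i=\infty$, omit it from the minimum.) Hence $\Phi$ is $\frac{n}{n+1}$-Lipschitz and has exactly one fixed point by Banach's theorem.\footnote{The limiting case $a_i=0$, or $\beta_i=\infty$, appears in an example of \citep{NS} and describes a firm that never emits. It is covered as well: replace the second equation in~\eqref{eq:KKT} by $y=K$ and set $Y_i(G,K)=K$.}
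\end{proof}

\section{Proof for Section~\ref{se:statics}}\label{se:proofStatics}

\begin{proof}[Proof of Corollary~\ref{co:statics}]
  (i) Write $(G,K)\preceq(G',K')$ if $G\leq G'$ and $K\geq K'$. For $K\geq0$, the value of $Y_i$ is unchanged if $w+d-G$ is replaced by its positive part. Thus, on $\R_+^2$, the function $Y_i$ is nondecreasing in $K$ and nonincreasing in $G$ and $\beta_i$, and the opposite holds for $X_i$. It follows that $\Phi(v)\preceq\Phi'(v')$ whenever $v\preceq v'$ in $\R_+^2$, where $\Phi'$ is the map for the beliefs $\beta'_j$. Both maps preserve $\R_+^2$. Iterating them from the origin and passing to the limit gives the claim.

  (ii) Consider an equilibrium with $q_i>0$ and set $L=w-G$, so that $g_i=(L-Y_i)^+$ and $k_i=Y_i-K$. Note that $(L+d)/(1+\beta_i)$ lies between $L$ and $a_i$. If $a_i\leq K$, then $Y_i=K$ and $r_i=0$. If $a_i\geq L$, then $Y_i\geq L$ and $r_i=1$. These two cases exclude each other as $q_i>0$. In the remaining case $K<a_i<L$, we have $Y_i=a_i$, so that $k_i=a_i-K$ and $g_i=L-a_i$. Consequently, $r_i=1$ if $a_i=\infty$, and otherwise
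  $$
    r_i=\frac{(a_i-K)^+}{(a_i-K)^++(L-a_i)^+}.
  $$
  By (i), passing to the primed equilibrium weakly increases $(a_i-K)^+$ and weakly decreases $(L-a_i)^+$. Hence $r'_i\geq r_i$.
\end{proof}

\end{document}
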